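# WHEN HONEST EVALUATION DOES COMPOSE: THE SHARP PRICE OF FREEZING THE LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned rule can be evaluated on every observation that arrives after it is fitted. Successive evaluations then overlap, and each rule may depend on the noise in earlier evaluations. The usual protection splits the error budget among the rules. We show that they can instead be calibrated jointly, as if they had been fixed in advance. For any $K$ claims, each registered before the data it uses, feedback inflates the joint error by a factor of at most $\log K+\log\log K+O(1)$. This holds in finite samples, for arbitrary learners and claims, assuming only independent observations. The leading constant is exact: at frozen level $\beta$, the worst possible error is $(1+o(1))\min\{1,\beta\log K\}$. Under Gaussian noise, a margin removes the dependence on $K$. Bands that respect a frozen error budget become valid when widened by a universal number of standard errors, whatever the number of versions, budgets, or dimensions. We apply these results to targeting curves and to uniform convergence over classes built during the experiment.

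## 1 INTRODUCTION

A team retrains its targeting model as trial data arrive. It keeps every version and evaluates each one on all the people enrolled after that version was fitted. At the end it wants confidence bounds that cover all versions at once, so that it can deploy whichever looks best.

Successive versions are often similar, and they share most of their evaluation data. Had the versions been specified before the trial, the team would resample their errors jointly and pay little for near-duplicates. We call this *frozen calibration*. Its justification is missing here, because later versions were built from the data that evaluate earlier ones.

Anonymous (2027) shows that freezing a learned path can invalidate inference. That paper recovers a joint error law for disjoint evaluations. For overlapping evaluations it uses a union bound, which charges for $K$ versions however alike they are. This leaves a basic question: how wrong can frozen calibration of overlapping evaluations be?

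We answer it for arbitrary learners and arbitrary claims. The worst-case inflation of the error probability is $(1+o(1))\log K$ (Theorems 2 and 3). A joint guarantee for the frozen family therefore transfers to the adaptive one at a logarithmic cost in level. With Gaussian errors, a bounded number of extra standard errors suffices for every $K$ (Theorem 4).

**Related work.** Joint calibration of prespecified families is classical (Dunnett, 1955; Westfall & Young, 1993). Sequential validation handles learned rules through disjoint evaluations (Wager, 2025). The cram method uses all later data but assumes a stable learner (Jia et al., 2024), and the reusable holdout limits what the learner sees (Dwork et al., 2015). Conditional-error methods allow hypotheses to be added during a trial (Proschan & Hunsberger, 1995; Burnett et al., 2020). They condition on past errors under a hypothesized parameter, whereas frozen Gaussian calibration needs only a covariance. Online multiple testing can exploit correlation within batches (Fischer et al., 2023), or allow general dependence through a union bound (Jankovic et al., 2024).

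The closest inequality we know compares maxima of tangent sequences (Hitczenko, 1988; de la Peña & Giné, 1999). It gives a factor of two when each claim is settled before the next is registered. For overlapping claims we know of no earlier general factor below the trivial $K$. The appendices credit the tools used in each proof.

## 2 HOW FEEDBACK CHANGES A JOINT ERROR

Consider two equally good candidates. Let $O_1,O_2$ be independent standard normal errors in their estimated difference on two cohorts. Before the first cohort, the team registers a two-sided bound that uses both cohorts. After that cohort, it adds a one-sided bound for the candidate that looked worse, using only the second.

**Proposition 1 (Two overlapping claims).** *Fix $a>0$ and let $s=-\operatorname{sign}(O_1)$. Consider the claims $|O_1+O_2|\le a$ and $sO_2\le a$. Put*
$$u=P(|O_1+O_2|>a),\qquad v=P(O_2>a,\ |O_1+O_2|\le a)>0 .$$
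*With $s$ frozen and both errors redrawn, some claim fails with probability $u+v$. The actual probability is $u+2v$.*

*Proof.* The frozen value follows by symmetry. The event defining $v$ forces $O_1<0$, so the team has chosen $s=1$ whenever it occurs. Its mirror image forces $s=-1$. Both events are therefore actual failures, and there are no others on which the first claim holds. □

Frozen calibration discounts a new claim for failures that it shares with old ones. The learner has seen part of the old errors, so it can choose a claim that shares fewer failures than the discount assumes. The next section determines how far this effect can accumulate.

## 3 TRANSFERRING A FROZEN GUARANTEE

### 3.1 CLAIMS AND FROZEN ERROR

Let $O=(O_1,\ldots,O_n)$ have independent coordinates, which may be single records or whole cohorts. Write $O_{\le t}$ and $O_{>t}$ for the prefix and suffix at time $t$. The history $\mathcal H_t$ consists of $O_{\le t}$ and initial information $\mathcal H_0$ independent of $O$, such as burn-in data and random seeds.

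At each time $t\in\{0,\ldots,n-1\}$ the learner may register a *claim*. A claim is described by its failure set $A_t$, a set of suffixes that depends measurably on $\mathcal H_t$. It fails if $O_{>t}\in A_t$. Put $A_t=\emptyset$ when nothing is registered. Failure sets may depend on the unknown data law. For example, one claim can assert that a band covers the whole targeting curve of the current version.

Let $O'$ be an independent copy of $O$. The actual failure event and the *frozen error* are
$$\mathcal E=\{O_{>t}\in A_t\text{ for some }t\},\qquad \rho=P(O'_{>t}\in A_t\text{ for some }t\mid\mathcal H_n). \tag{1}$$
Thus $\rho$ is the joint error that the realized claims would have had if prespecified. It is the quantity targeted by a bootstrap that holds the fitted models fixed.

### 3.2 DIVIDE THE LEVEL BY A LOGARITHM

For real $K\ge1$, let $\kappa_K$ be the largest solution $r$ of
$$e^{r-1}=1+(K-1)r. \tag{2}$$
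Taking logarithms gives $\kappa_K=\log K+\log\log K+1+o(1)$.

**Theorem 2 (Logarithmic transfer).** *If the learner registers at most $K$ claims, then for every $\beta\in[0,1]$,*
$$P(\mathcal E)\le\kappa_K\,E\rho,\qquad P(\mathcal E\cap\{\rho\le\beta\})\le\kappa_K\,\beta. \tag{3}$$
*If registration is confined to $K$ prespecified times, $\kappa_K$ may be replaced by $\kappa_{(K+1)/2}$.*

A team that keeps its frozen error at or below $\alpha/\kappa_K$ therefore has simultaneous coverage at least $1-\alpha$. The learner may inspect all past data, choose its update times, and change arbitrarily between updates.

Integrating (3) over level sets gives a decoupling inequality. For any nonnegative measurable functions $g_0,\ldots,g_{n-1}$,
$$E\max_t g_t(O)\le\kappa_{(n+1)/2}\;E\max_t g_t(O_{\le t},O'_{>t}). \tag{4}$$

The proof in Appendix A turns $O'$ into $O$ one coordinate at a time and counts certain visits along the way. The expected number of visits equals $P(\mathcal E)$, and any visit implies a frozen failure. An exponential moment bound shows that the first visit is followed, on average, by only logarithmically many more.

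### 3.3 THE LOGARITHM AND ITS CONSTANT ARE NECESSARY

Let $\mathrm{Err}_K(\beta)$ be the supremum of $P(\mathcal E)$ over all $n$, all product laws, and all learners that register at most $K$ claims and have $\rho\le\beta$ on every path.

**Theorem 3 (Sharpness).** *If $T\ge3$ is an integer with $T^5e^T\le K$, then*
$$(1-2/T)\min\{1,(T-1)\beta\}\le\mathrm{Err}_K(\beta)\le\min\{1,\kappa_K\beta\}. \tag{5}$$
*Consequently, uniformly over $\beta\in(0,1]$ as $K\to\infty$,*
$$\mathrm{Err}_K(\beta)=(1+o(1))\min\{1,\beta\log K\}. \tag{6}$$
*The lower bound uses i.i.d. observations. It also holds with $K$ prespecified registration times whenever $T^42^{4T+1}\le K$, so the order $\log K$ is necessary in that case too.*

In particular, every claim can be honest, and the frozen coverage can be at least 95% on every path, while the actual coverage tends to zero. Appendix B builds such a learner from a critical branching process.

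### 3.4 ADD A MARGIN UNDER GAUSSIAN NOISE

Now let each $O_j$ be a standard Gaussian vector of any finite dimension. In the Gaussian model of evaluation, cohort $j$ reports an unknown mean vector plus $O_j$, and the value of a rule is a linear functional $\phi$ of that mean. A rule registered at time $t$ has standardized error
$$\frac{\langle\phi,\sum_{j>t}O_j\rangle}{\|\phi\|\sqrt{n-t}} .$$
This is a 1-Lipschitz function of $O_{>t}$ in the Euclidean norm. So is its supremum over any collection of budgets or rules, with or without a critical value subtracted.

Accordingly, let the learner register any $\mathcal H_t$-measurable 1-Lipschitz function $F_t$ of the suffix, with $F_t=-\infty$ when it registers none. Put
$$M=\max_tF_t(O_{>t}),\qquad M^*=\max_tF_t(O'_{>t}).$$
The *frozen critical value* $\widehat c$ is the $1-\alpha$ quantile of $M^*$ given $\mathcal H_n$. Write $x_+=\max(x,0)$.

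**Theorem 4 (Transfer independent of the number of versions).** *For each $\varepsilon>0$ there is a finite $C_\varepsilon$, depending only on $\varepsilon$, such that for all $c\in\mathbb R$ and $\beta\in(0,1]$,*
$$P\{M\ge c+\varepsilon,\ \ P(M^*>c\mid\mathcal H_n)\le\beta\}\le C_\varepsilon\,\beta. \tag{7}$$
*Moreover, there is a universal $C$ such that for all $\alpha\in(0,1/2]$ and $c\in\mathbb R$,*
$$P\{M>c+C,\ \ \widehat c\le c\}\le\alpha, \tag{8}$$
$$P\Big\{M>\widehat c_++2\sqrt{\log(1+\widehat c_+)}+C\Big\}\le\alpha. \tag{9}$$

Inequality (8) serves a team that keeps its frozen error within a budget as it registers bands. Inequality (9) serves a team that plans nothing and runs one frozen bootstrap at the end. Neither depends on the number of updates, the number of rules, or the dimension.

The coefficient one on $\widehat c$ is optimal on every path. Any realized family could have come from a learner that ignores the data, and $\widehat c$ is the exact quantile for that learner. The margin in (7) cannot be dropped for general Lipschitz statistics. Appendix C proves the theorem and this last assertion.

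## 4 BENEFITS AND COSTS OF JOINT CALIBRATION

Table 1 gives the divisor in Theorem 2. It applies to the *joint* frozen error. The union bound instead applies the divisor $K$ to each *marginal* error.

Table 1: Level divisors from equation (2), rounded up.

| $K$ | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Prespecified times | 2.59 | 3.93 | 6.83 | 9.47 |
| Learner-chosen times | 3.43 | 4.79 | 7.63 | 10.24 |

Joint calibration helps when many versions have strongly correlated errors. In the Gaussian model, suppose that all versions are registered in the first half of the stream and turn out to contain only $d$ distinct rules. Let $z_u$ be the upper $u$ quantile of the standard normal law. The reflection principle gives $\widehat c\le\sqrt2\,z_{\alpha/(2d)}$, so the threshold in (9) stays bounded as $K$ grows. An equal split of the error budget needs at least $z_{\alpha/K}\sim\sqrt{2\log K}$. The team does not need to anticipate this structure, because $\widehat c$ reflects whatever correlation the realized rules have.

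With few versions or nearly independent errors, the union bound can be narrower. The constants in Theorem 4 are large and not optimized, so Theorem 2 is the one to use for numerical calibration.

## 5 FROM TRANSFER TO CONFIDENCE BOUNDS

### 5.1 TARGETING CURVES

Consider i.i.d. records, a fixed number $K$ of versions fitted at prespecified times, and a finite budget grid $\mathcal Q$. Version $k$ has gain $G_k(q)$ at budget $q$. It is evaluated on the set $J_k$ of all $n_k$ later records, where $n_1>\cdots>n_K\to\infty$. Write $Pf$ for the mean of $f$ on a fresh record. We use two conditions.

**B1 (Linear expansion).** For each $k$ and $q$,
$$\frac{\widehat G_k(q)-G_k(q)}{\widehat{\mathrm{se}}_k(q)}=n_k^{-1/2}\sum_{i\in J_k}\psi_{k,q}(O_i)+o_p(1).$$
Here $\psi_{k,q}$ is determined when version $k$ is fitted, $P\psi_{k,q}=0$, $P\psi_{k,q}^2=1$, and $P|\psi_{k,q}|^{2+\delta}=O_p(1)$ for some $\delta>0$.

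**B2 (Correlation estimate).** A correlation matrix $\widehat\Sigma$ satisfies $\widehat\Sigma-\Sigma\to_p0$, where $\Sigma_{(k,q),(l,q')}=\sqrt{n_l/n_k}\,P(\psi_{k,q}\psi_{l,q'})$ for $k\le l$.

Anonymous (2027, Proposition 4 and Appendix C.2) supplies the expansion in B1 for augmented inverse-probability gain estimates, under its conditions A1–A4 and with consistent standard errors. The random matrix $\Sigma$ need not converge.

Fix $\alpha\in(0,1)$ and levels $0<\beta_1<\cdots<\beta_K=\alpha/\kappa_{(K+1)/2}$. For $Z\sim N(0,\Sigma)$, define $c_k(\Sigma)$ successively by error spending (Lan & DeMets, 1983):
$$P\{Z_{l,q}\le c_l(\Sigma)\text{ for all }l\le k,\ q\in\mathcal Q\}=1-\beta_k. \tag{10}$$

**Corollary 5 (Joint bounds with overlapping evaluations).** *Let $L_k(q)=\widehat G_k(q)-c_k(\widehat\Sigma)\widehat{\mathrm{se}}_k(q)$, and let $\Lambda$ be the simplex of version weights. Under B1 and B2,*
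$$\liminf P\Big\{\sum_k\lambda_kG_k(q)\ge\sum_k\lambda_kL_k(q)\ \text{ for all }(q,\lambda)\in\mathcal Q\times\Lambda\Big\}\ge1-\alpha .$$

The team may thus choose its budget and version weights after seeing all the bounds.

### 5.2 UNIFORM CONVERGENCE OVER THE REALIZED CLASS

Let the records be i.i.d. At each time $t$, the learner may add a countable class $\mathcal F_t$ of $[0,1]$-valued functions, with $\mathcal F_0$ nonempty. Put
$$D=\max_t\sup_{f\in\mathcal F_t}\sum_{j>t}\{f(O_j)-Pf\}.$$
Let $w$ be the conditional mean, given $\mathcal H_n$, of the same expression with $O'_j$ in place of $O_j$ and the classes held fixed.

**Corollary 6 (Realized complexity).** *For every $u\in\mathbb R$ and $\alpha\in(0,1)$,*
$$P\Big\{D>u+\sqrt{\tfrac n2\log(\kappa_n/\alpha)},\ \ w\le u\Big\}\le\alpha .$$

This is the usual bounded-differences bound with $\alpha$ replaced by $\alpha/\kappa_n$. The complexity $w$ concerns only the functions that the learner produced. No enclosing class is fixed in advance.

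## 6 CONCLUSION

Overlapping honest evaluations can be calibrated jointly without a model of the learner. Freezing the learner understates the error by a factor of at most $(1+o(1))\log K$, and some learners attain this factor. Under Gaussian noise, a universal margin replaces it.

These results concern claims fixed before the data they resample. They do not validate the frozen pooled statistic of Anonymous (2027), whose scale is chosen after part of its data has been opened. Our extremal claims are also not Gaussian max-$t$ bands. Whether those bands satisfy (3) with a universal constant and no margin remains open.

## A PROOF OF LOGARITHMIC TRANSFER

Throughout the appendices, $\mu$ is the product law of $O$, and unmarked integrals are against $\mu$. We condition on $\mathcal H_0$ and average at the end, so the learner may be taken to be deterministic.

The first-visit decomposition below is standard in Markov potential theory (Benjamini et al., 1995). Lemma 7 adapts the exponential bound for sums of conditional probabilities (Garsia, 1973).

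### A.1 A PATH BETWEEN THE TWO SAMPLES

For a full sequence $o$, let $\tau(o)$ be the least $t$ with $o_{>t}\in A_t(o_{\le t})$, or $\infty$ if there is none. Put $f_t=\mathbf 1\{\tau=t\}$. Let $b_t(o_{\le t})$ indicate registration at time $t$. Then
$$f_t\le b_t,\qquad\sum_tf_t\le1,\qquad\sum_tb_t\le K,\qquad p:=P(\mathcal E)=\sum_t\int f_t .$$

Define $Y^t=(O_{\le t},O'_{>t})$, which has law $\mu$. Say that there is a *visit* at $t$ if $f_t(Y^t)=1$. The expected number of visits is $p$. A visit at $t$ implies $O'_{>t}\in A_t(O_{\le t})$. Hence the time $\sigma$ of the first visit satisfies
$$v:=P(\sigma<\infty)\le E\rho .$$
Assume $p>0$, since otherwise there is nothing to prove. Then $v>0$.

For $t>s$, let $h_{s,t}$ be $f_t$ with coordinates $s+1,\ldots,t$ integrated out, and put $S_s=\sum_{t>s}h_{s,t}$. The event $\{\sigma=s\}$ is determined by $(O_{\le s},O')$, and
$$E\{f_t(Y^t)\mid O_{\le s},O'\}=h_{s,t}(Y^s).$$
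Counting visits from the first one therefore gives
$$p=\sum_sE\big[\mathbf 1\{\sigma=s\}\{1+S_s(Y^s)\}\big]. \tag{11}$$

### A.2 AN EXPONENTIAL BOUND ON LATER VISITS

**Lemma 7.** *For each $s$,*
$$\int f_s(e^{S_s}-1)\le\int b_s\sum_{t>s}f_t .$$

*Proof.* For $t>s$, put $R_t=\sum_{u\ge t}h_{s,u}$, so that $R_{s+1}=S_s$ and $R_n=0$. Convexity gives $e^{R_t}-e^{R_{t+1}}\le h_{s,t}e^{R_t}$.

Neither $b_s$ nor $R_t$ depends on coordinates $s+1,\ldots,t$. Thus
$$\int b_sh_{s,t}e^{R_t}=\int b_sf_te^{R_t}\le\int b_sf_te^{S_s}.$$
Sum over $t>s$ and write $f_{>s}=\sum_{t>s}f_t$. This gives $\int b_s(e^{S_s}-1)\le\int b_sf_{>s}e^{S_s}$, which rearranges to
$$\int b_s(1-f_{>s})(e^{S_s}-1)\le\int b_sf_{>s}.$$
The lemma follows because $f_s\le b_s(1-f_{>s})$ and $S_s\ge0$. □

### A.3 PROOF OF THEOREM 2

Put $r=p/v$. By (11), $S_\sigma(Y^\sigma)$ has mean $r-1$ given $\sigma<\infty$. Apply Jensen's inequality, then the bound $\mathbf 1\{\sigma=s\}\le f_s(Y^s)$, and then Lemma 7:
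$$v(e^{r-1}-1)\le\sum_s\int f_s(e^{S_s}-1)\le\sum_t\int f_t\sum_{s<t}b_s\le(K-1)p. \tag{12}$$
The last step uses $b_t=1$ on $\{f_t=1\}$. Hence $e^{r-1}\le1+(K-1)r$, so $r\le\kappa_K$ and $p\le\kappa_KE\rho$.

**Prespecified times.** Let $\mathcal T$ be the set of $K$ permitted times. Take $b_s=\mathbf 1\{s\in\mathcal T\}$ and put $p_t=\int f_t$. Then (12) gives
$$v(e^{r-1}-1)\le\sum_{t\in\mathcal T}p_t\,|\{s\in\mathcal T:s<t\}| .$$
With constant $b_s$, the argument used only that the $f_t$ are indicators of disjoint sets, so it can be run backwards. Specifically, count from the last visit, condition on $(O,O'_{>s})$, and for $t<s$ integrate coordinates $t+1,\ldots,s$ out of $f_t$. The result is the same inequality with $s>t$ in place of $s<t$. Averaging the two gives $v(e^{r-1}-1)\le(K-1)p/2$, so $r\le\kappa_{(K+1)/2}$.

**Truncation.** Let $\rho_t$ be the frozen error of the claims registered through time $t$. It is $\mathcal H_t$-measurable and nondecreasing in $t$. Discard the claim at $t$ whenever $\rho_t>\beta$. The modified learner has frozen error at most $\beta$ on every path, and it agrees with the original on $\{\rho\le\beta\}$. Applying the first inequality in (3) to it proves the second. □

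## B PROOF OF SHARPNESS

The recursion below is the survival recursion for critical percolation on a tree (Lyons, 1992). Related logarithms arise for Kakeya sets and pursuit games (Bateman & Katz, 2008; Babichenko et al., 2014). All observations in this appendix are i.i.d. uniform on $[0,1]$.

### B.1 A LEARNER THAT ALWAYS FAILS

Fix $a\in(0,1)$. We define learners $\mathsf L_d$ acting on blocks of $2^{d+1}-1$ observations. At the start of its block, $\mathsf L_0$ registers one claim that always fails. The block of $\mathsf L_{d+1}$ consists of a left block, one *pivot* observation, and a right block.

1. On the left block, run $\mathsf L_d$ and intersect each of its failure sets with $\{\text{pivot}>a\}$.
2. Observe the pivot. If it is at most $a$, run $\mathsf L_d$ on the right block. Otherwise register nothing more.

Every failure set involves only unopened observations. By induction some claim always fails: a left claim if the pivot exceeds $a$, and a right claim otherwise. The expected number of claims is $(1+a)^d$.

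Let $v_d$ be the expected frozen error, so $v_0=1$. A frozen failure on the left requires the *redrawn* pivot to exceed $a$, and has probability $(1-a)v_d$. One on the right requires the *original* pivot to be at most $a$, and has probability $av_d$. These two events depend on disjoint sets of coordinates of $(O,O')$, so they are independent. Therefore
$$v_{d+1}=v_d-a(1-a)v_d^2 .$$
It follows that $1/v_{d+1}\ge1/v_d+a(1-a)$, and so
$$v_d\le\{1+d\,a(1-a)\}^{-1}. \tag{13}$$

### B.2 ENFORCING THE BUDGET ON EVERY PATH

Take $a=1/T$ and $d=T^2$. Then $v_d\le1/T$, and the expected number of claims is at most $e^T$.

Run $m=T^4$ copies of $\mathsf L_d$ on consecutive blocks, followed by one final observation $O_n$. Put $g=\min\{1,(T-1)\beta\}$ and choose disjoint intervals $B_1,\ldots,B_m\subset[0,1]$, each of length $g/m$. Intersect every failure set of copy $i$ with $\{o_n\in B_i\}$.

The combined learner fails exactly when $O_n\in\bigcup_iB_i$, which has probability $g$. Its frozen error is $g\bar\rho$, where $\bar\rho$ is the average frozen error of the $m$ unmodified copies. These errors are i.i.d. in $[0,1]$, with mean and variance at most $1/T$. Chebyshev's inequality gives
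$$P\Big(\bar\rho>\frac1{T-1}\Big)\le P\Big(\bar\rho>\frac1T+\frac1{T^2}\Big)\le\frac{T^4}{mT}=\frac1T .$$
By Markov's inequality, the number of claims exceeds $K$ with probability at most $T^4e^T/K\le1/T$.

Now stop the learner just before any registration that would take the count above $K$ or the frozen error above $\beta$. Both constraints then hold on every path. With probability at least $1-2/T$ it is never stopped, and this event is independent of $O_n$. Hence $P(\mathcal E)\ge(1-2/T)g$.

Together with Theorem 2, this proves (5). The largest admissible $T$ is $\log K-5\log\log K+O(1)$, which gives (6).

For prespecified times, take $a=1/2$ and $d=4T$. Again $v_d\le1/T$ by (13). The whole stream has at most $T^42^{4T+1}\le K$ observations, so every time can be permitted. The rest of the argument is unchanged. □

## C PROOF OF GAUSSIAN TRANSFER

We use the Gaussian isoperimetric inequality in the following form (Borell, 1975). If $H$ is 1-Lipschitz and $\mu(H>y)\le u\le1/2$, then for $x\ge0$,
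$$\mu(H>y+x)\le1-\Phi(z_u+x)\le u\,e^{-xz_u-x^2/2}. \tag{14}$$
The second inequality follows by shifting the variable in the normal tail integral.

The proof indexes time by accumulated mass, as in Christ & Kiselev (2001), and uses the doubly exponential scales of generic chaining (Talagrand, 2014). The summation step in Lemma 8 follows Stein & Weiss (1969).

### C.1 A MAXIMAL INEQUALITY FOR FEW UPDATES

For a possibly random function $G$ on the sample space, put
$$I_tG=\int G(o_{\le t},O_{>t})\,d\mu(o).$$
The function $G$ itself is held fixed in this integral.

**Lemma 8.** *Let $0=G_{-1}\le G_0\le\cdots\le G_{n-1}\le1$ be random functions, with $G_t$ determined by $\mathcal H_t$. Suppose that on every path the sequence changes at most $N$ times and $\int G_{n-1}\le\delta$. Then for $\eta>0$,*
$$P\Big(\max_tI_tG_t\ge\eta\Big)\le\frac{2\delta\log(2N)}{\eta}.$$

*Proof.* Put $D_s=G_s-G_{s-1}$, $\delta_s=\int D_s$, and $V_s=\max_{t\ge s}I_tD_s$. Given $\mathcal H_s$, the sequence $(I_tD_s)_{t\ge s}$ is a nonnegative reverse martingale with mean $\delta_s$. Doob's inequality gives $P(V_s\ge x)\le E\delta_s/x$.

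We have $I_tG_t\le\sum_sV_s$, and at most $N$ terms of this sum are nonzero. On the event in the lemma, $\sum_s\min(V_s,\eta)\ge\eta$, and hence
$$\sum_s\Big\{\min(V_s,\eta)-\frac{\eta}{2N}\Big\}_+\ge\frac\eta2 .$$
The $s$th term has mean $\int_{\eta/(2N)}^{\eta}P(V_s>x)\,dx\le\log(2N)\,E\delta_s$. Since $\sum_s\delta_s\le\delta$, Markov's inequality completes the proof. □

### C.2 PROOF OF INEQUALITY (7)

Subtract $c$ from every $F_t$. By the truncation in Appendix A.3, we may assume that $P(M^*>0\mid\mathcal H_n)\le\beta$ on every path. Define
$$\Psi_t(o)=\min\Big\{1,\ \varepsilon^{-1}\max_{s\le t}F_s(o_{>s})_+\Big\},\qquad m_t=\int\Psi_t\le\beta,$$
with $\Psi_{-1}=0$ and $m_{-1}=0$. These functions increase with $t$ and are $1/\varepsilon$-Lipschitz. If $F_t(O_{>t})\ge\varepsilon$, then $\Psi_t(o_{\le t},O_{>t})=1$ for every prefix $o_{\le t}$. Thus
$$\{M\ge\varepsilon\}\subseteq\{I_t\Psi_t=1\text{ for some }t\}. \tag{15}$$

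**Indexing by mass.** Set $\Psi^{m_t}=\Psi_t$, interpolate linearly between successive masses, and put $\Psi^\theta=\Psi_{n-1}$ for $\theta>m_{n-1}$. This is well defined, because two ordered continuous functions with the same Gaussian integral coincide. The family has three properties:

- It is continuous and nondecreasing in $\theta$, and each member is $1/\varepsilon$-Lipschitz.
- For $\theta\le\theta'$, we have $\int(\Psi^{\theta'}-\Psi^\theta)\le\theta'-\theta$.
- The members with $\theta\le m_t$ are determined by $\mathcal H_t$.

**Chaining.** For $i\ge7$, let $N_i=2^{2^i}$ and $\eta_i=i^{-2}$, so that $\sum_{i\ge7}\eta_i\le1/6$. The grids $\Theta_i=\{j\beta/N_i:0\le j\le N_i\}$ are nested. Let $\pi_i$ round down to $\Theta_i$, and define
$$G^0_t=\Psi^{\pi_7m_t},\qquad G^i_t=\mathbf 1\big\{\Psi^\theta-\Psi^{\pi_i\theta}>2\eta_i\text{ for some }\theta\in\Theta_{i+1}\text{ with }\theta\le m_t\big\}.$$
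Each of these sequences is adapted and nondecreasing in $t$. The sequence $G^0$ changes at most $N_7$ times, and $G^i$ changes at most $N_{i+1}$ times.

Since $\pi_im_t\to m_t$ and $\pi_i\pi_{i+1}=\pi_i$, telescoping gives
$$\Psi_t=G_t^0+\sum_{i\ge7}\big(\Psi^{\pi_{i+1}m_t}-\Psi^{\pi_im_t}\big)\le G^0_t+\sum_{i\ge7}(2\eta_i+G^i_t).$$
Apply $I_t$ and use $3\sum_i\eta_i\le1/2$. On the right-hand event in (15), we obtain
$$\max_tI_tG^0_t\ge\tfrac12\quad\text{or}\quad\max_tI_tG^i_t\ge\eta_i\ \text{ for some }i\ge7. \tag{16}$$

**Mass of the exceptional sets.** For each of the $N_i$ points $\theta\in\Theta_i\setminus\{\beta\}$, put $\Delta_\theta=\Psi^{\theta+\beta/N_i}-\Psi^\theta$. Monotonicity gives
$$\{G^i_{n-1}=1\}\subseteq\bigcup_\theta\{\Delta_\theta>2\eta_i\}.$$
Each $\Delta_\theta$ is nonnegative and $2/\varepsilon$-Lipschitz. Markov's inequality gives $\mu(\Delta_\theta>\eta_i)\le\beta/(N_i\eta_i)<1/2$.

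Let $\zeta_i=z_{1/(N_i\eta_i)}$, which is at most $z_{\beta/(N_i\eta_i)}$. Apply (14) to $H=\varepsilon\Delta_\theta/2$ with $x=y=\varepsilon\eta_i/2$, and sum over $\theta$. On every path,
$$\int G^i_{n-1}\le\frac\beta{\eta_i}\exp(-\varepsilon\eta_i\zeta_i/2).$$

Also $\int G^0_{n-1}\le\beta$. Applying Lemma 8 to each event in (16) proves (7) with
$$C_\varepsilon=4\log(2N_7)+\sum_{i\ge7}2i^4\log(2N_{i+1})\exp\Big(-\frac{\varepsilon\zeta_i}{2i^2}\Big).$$
The series converges because $\log(2N_{i+1})=O(2^i)$ and $\zeta_i\sim\sqrt{2\log2}\;2^{i/2}$. □

### C.3 CRITICAL VALUES AND NECESSITY OF THE MARGIN

Given $\mathcal H_n$, the variable $M^*$ is a 1-Lipschitz function of $O'$, unless nothing was registered. On $\{\widehat c\le c\}$, inequality (14) therefore gives $P(M^*>c+x\mid\mathcal H_n)\le\alpha e^{-x^2/2}$ for $x\ge0$. By (7) with $\varepsilon=1$,
$$P\{M>c+1+x,\ \widehat c\le c\}\le C_1\alpha e^{-x^2/2}. \tag{17}$$
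Set $C=2+\sqrt{2\log(2C_1)}$. Then (17) implies (8).

For (9), apply (17) at each integer $c=j\ge1$, with $x_j=\sqrt{2\log(2C_1j^2)}$. The resulting probabilities sum to at most $\alpha\sum_j1/(2j^2)<\alpha$. Outside the union of these events, take $j=\max\{1,\lceil\widehat c_+\rceil\}\le1+\widehat c_+$. Then
$$M\le j+1+x_j\le\widehat c_++2\sqrt{\log(1+\widehat c_+)}+C .$$
This completes the proof of Theorem 4. □

To see that a margin is needed, run the learner of Appendix B on the uniform variables $\Phi(O_j)$, with open intervals $B_i$. Its failure sets are then open. Let $F_t$ be the distance to the complement of $A_t$. This function is 1-Lipschitz, and $\{M>0\}=\mathcal E$. By Theorem 3, no constant can bound $P(M>0)/\beta$ for all such learners. Hence any valid constants in (7) diverge as $\varepsilon\downarrow0$.

## D PROOFS OF THE APPLICATIONS

### D.1 PROOF OF COROLLARY 5

We first show that the critical values are unique and continuous. Put $\beta_0=0$ and fix $c_1,\ldots,c_{k-1}$. As a function of $c_k$, the left side of (10) is continuous and nondecreasing, with limits $0$ and $1-\beta_{k-1}$. It is log-concave because Gaussian measures are log-concave. It is therefore strictly increasing wherever it lies strictly between these limits, so (10) has exactly one solution.

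The same probability is jointly continuous in the thresholds and the correlation matrix, since all marginals are standard normal. By induction, each $c_k$ is continuous on the compact set of correlation matrices. Condition B2 now gives $c_k(\widehat\Sigma)-c_k(\Sigma)\to_p0$.

The value $c_k(\Sigma)$ involves only versions $1,\ldots,k$. For $\eta>0$, we may therefore register with version $k$ the claim
$$\max_{q\in\mathcal Q}\ n_k^{-1/2}\sum_{i\in J_k}\psi_{k,q}(O_i)\le c_k(\Sigma)-\eta. \tag{18}$$

Given $\mathcal H_n$, the vector of these normalized sums computed on $O'$ is a sum of independent centered vectors, with covariance $\Sigma$. Its Lyapunov sum is $O_p(n_K^{-\delta/2})$ by B1. The central limit theorem, applied along subsequences on which $\Sigma$ converges, shows that its conditional distribution function is uniformly within $o_p(1)$ of that of $N(0,\Sigma)$. Since the standard normal density is below one, the claims (18) have frozen error
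$$\rho\le\beta_K+K|\mathcal Q|\eta+o_p(1).$$

By Theorem 2 and bounded convergence, some claim in (18) fails with probability at most $\alpha+\kappa_{(K+1)/2}K|\mathcal Q|\eta+o(1)$. By B1 and the consistency of the critical values, these claims imply $G_k(q)\ge L_k(q)$ for all $k$ and $q$, outside an event of probability $o(1)$. Let $\eta\downarrow0$ and average the inequalities with weights $\lambda$. □

### D.2 PROOF OF COROLLARY 6

Put $x=\{(n/2)\log(\kappa_n/\alpha)\}^{1/2}$. At time $t$, register the claim
$$\sup_{f\in\mathcal F_t}\sum_{j>t}\{f(O_j)-Pf\}\le u+x .$$
With the classes frozen, changing one $O'_j$ changes the maximum of these statistics by at most one. The bounded-differences inequality (McDiarmid, 1989) says that such a function exceeds its mean by more than $x$ with probability at most $e^{-2x^2/n}$. Hence $\rho\le\alpha/\kappa_n$ on $\{w\le u\}$, and the second inequality in (3) gives the result. □
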